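# Sharp error estimates for viscosity splitting methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Bin Dehaish and Cho proved that a viscosity splitting method converges strongly to a common solution of a variational inclusion and a fixed point problem. We strengthen their conclusion to an estimate of the error in norm, in terms of a modulus of convergence of the regularization path. Every such problem has a modulus, so no error bound is assumed. Under their hypotheses the modulus enters with exponent $1/2$. Suppose also that the step sizes and relaxation parameters approach their limits at the rate $O(\alpha_n)$, where $\alpha_n$ are the viscosity weights, and that $\log\alpha_n$ has uniformly bounded variation on windows of total weight one. Then the exponent is $2/3$, and it is $3/4$ for nonincreasing weights. Examples in $\ell^2$ show that all three exponents are optimal. For $\alpha_n=a/n$, with the other parameters constant and exact steps, we also prove a converse estimate, whose optimal exponent is $2/3$.

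**Keywords:** Fixed point, monotone operator, rate of convergence, regularization path, splitting algorithm, viscosity method.

**2020 MSC:** 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Proj_C$ is the metric projection onto $C$. We fix a contraction $f:C\to C$ and write its constant as $1-\mu$, with $0<\mu\le1$.

A mapping $T:C\to C$ is a $\lambda$-strict pseudocontraction, where $0\le\lambda<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C.$$
The case $\lambda=0$ is that of nonexpansive mappings. A mapping $A:C\to H$ is inverse $\kappa$-strongly monotone, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
For a maximal monotone operator $B$ on $H$ and $s>0$, the resolvent $J_s^B=(I+sB)^{-1}$ is firmly nonexpansive. Standard facts of this kind can be found in [2].

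Let $T,A,B$ be as above, with $F=Fix(T)\cap(A+B)^{-1}(0)\neq\emptyset$. Let $\bar x$ be the unique fixed point of $Proj_Ff$, and put $Q_s=J_s^B(I-sA)$. Starting from $x_0\in C$, the viscosity splitting method is
$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad y_n\in C,\ \ \|y_n-Q_{r_n}z_n\|\le e_n,\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Ty_n.\tag{1.1}$$
We always assume that $\alpha_n\in(0,1)$, $r_n\in(0,2\kappa)$, $\beta_n\in[\lambda,1)$ and
$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad r_n\to r\in(0,2\kappa),\quad\beta_n\to\beta<1,\quad\sum_ne_n<\infty.\tag{1.2}$$
Qin, Bin Dehaish and Cho [14, Theorem 2.1] proved that $x_n\to\bar x$ if, in addition, $\{\alpha_n\}$, $\{r_n\}$ and $\{\beta_n\}$ have bounded variation. Their result continues the work of Halpern [8], Wittmann [17], Moudafi [13] and Xu [18]. It gives no estimate of $\|x_n-\bar x\|$.

No rate in norm is valid for all problems, so an estimate must involve some measure of the difficulty of the problem. The natural one is the regularization path, which goes back to Browder [3]. Put
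$$W_n=(\beta_nI+(1-\beta_n)T)Proj_CQ_{r_n},\qquad W=(\beta I+(1-\beta)T)Proj_CQ_r,\qquad\eta_n=|r_n-r|+|\beta_n-\beta|.$$
For $0<t\le1$, Banach's principle gives a unique $p_t\in C$ with
$$p_t=W\big(tf(p_t)+(1-t)p_t\big).$$

A *modulus* is a nondecreasing function $\varphi:(0,\infty)\to(0,1]$ such that $\varphi(t)/t$ is nonincreasing, $\varphi(0+)=0$ and $\varphi(1)=1$. Note that $\varphi(t)\ge t$ on $(0,1]$. We call $\varphi$ a *modulus of the path* if $\|p_t-\bar x\|=O(\varphi(t))$ on $(0,1]$.

Quantitative results for Halpern and viscosity iterations are mainly of four kinds.

- Residuals are estimated by Sabach and Shtern [15] and Lieder [11]. This does not bound the distance to $\bar x$.
- Rates of metastability are given by Kohlenbach [9] and Körnlein [10], the latter relative to the path.
- Rates under additional Hölder error bounds are given by Barros, Guigues, Behling and Santos [1].
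- One can track $p_{\alpha_n}$, as in Halpern [8] and Lions [12]; see [6] for a recent account. For $\alpha_n=an^{-b}$ and constant $r_n,\beta_n$, tracking gives the order $\varphi(\alpha_n)+n^{b-1}$. For $b=1$ this does not tend to zero.

For linear mappings, with constant $f$ and $\alpha_n=1/n$, the iterates and the path are essentially Cesàro and Abel means, and these have the same power orders of convergence; cf. [5].

In this paper we determine what replaces this fact for nonlinear problems. Theorem 2.1 estimates the error under (1.2) alone and contains [14, Theorem 2.1]. For the weights $an^{-b}$ (with $a\mu>3/4$ if $b=1$), it replaces the tracking term $n^{b-1}$ by $\varphi(\alpha_n)^{3/4}n^{(b-1)/4}$. Theorem 2.2 shows that the exponents are optimal, and Theorem 2.3 is a sharp converse.

Comparing the iterates with one fixed point of the path is an idea used by Shioji and Takahashi [16]. We compare with two points at once, with weights that cancel the first order term. One of our examples lets oscillating weights act on rotations. Cominetti, Peypouquet and Sorin [7] used that mechanism to obtain a divergent Tikhonov flow.

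Three lemmas will be needed. The letter $K$ denotes positive constants that may change from line to line.

**Lemma 1.1** ([2, 4]). *For $\lambda\le\gamma<1$, the mapping $\gamma I+(1-\gamma)T$ is nonexpansive and has the same fixed points as $T$. If $S:C\to C$ is nonexpansive, $v_k\rightharpoonup v$ and $v_k-Sv_k\to0$, then $Sv=v$.*

**Lemma 1.2.** *The mappings $W_n,W:C\to C$ are nonexpansive, $Fix(W)=F\subset Fix(W_n)$, and*
$$\|W_nq-Wq\|\le K\eta_n\|q-\bar x\|,\quad\forall q\in C,\ n\ge0.$$

*Proof.* For $0<s<2\kappa$, the assumptions on $A$ and $B$ give
$$\|Q_sx-Q_sy\|^2\le\|x-y\|^2-s(2\kappa-s)\|Ax-Ay\|^2-\|(x-Q_sx)-(y-Q_sy)-s(Ax-Ay)\|^2.$$
Also $Fix(Q_s)=(A+B)^{-1}(0)$. Hence $W_n$ and $W$ are nonexpansive and fix every point of $F$. If $Wx=x$, then $\|x-\bar x\|\le\|Q_rx-\bar x\|$. The inequality above, with $y=\bar x$, forces $Q_rx=x$, and then $Tx=x$.

The definition of the resolvent gives $Q_rq=J_s^B\big(q-sAq+(1-s/r)(Q_rq-q)\big)$. Therefore
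$$\|Q_sq-Q_rq\|\le|1-s/r|\,\|Q_rq-q\|\le2|1-s/r|\,\|q-\bar x\|.$$
For $y=Proj_CQ_rq$, Lemma 1.1 gives $(1-\lambda)\|y-Ty\|\le2\|y-\bar x\|\le2\|q-\bar x\|$. These two bounds prove the last assertion. □

From now on we write
$$G=I-f,\qquad u=-G\bar x,\qquad q_t=p_t-tGp_t,\qquad p_0=q_0=\bar x.$$
Thus $Wq_t=p_t$. The mapping $G$ is $2$-Lipschitz and $\mu$-strongly monotone, and $I-tG$ is $(1-\mu t)$-Lipschitz for $0\le t\le1$.

**Lemma 1.3** (cf. [3, 13, 18]). *The path is bounded, tends to $\bar x$ as $t\to0$, and has a modulus. With $L=\sup_{0\le t\le1}\|Gp_t\|^2$,*
$$\langle Gp_t,p_t-\bar x\rangle\le Lt/2.\tag{1.3}$$

*Proof.* We have $\|p_t-\bar x\|\le\|q_t-\bar x\|\le(1-\mu t)\|p_t-\bar x\|+t\|u\|$, so the path is bounded. Squaring the first inequality gives (1.3), and hence
$$\mu\|p_t-\bar x\|^2\le\langle u,p_t-\bar x\rangle+Lt/2.$$
Since $\|p_t-Wp_t\|\le t\sqrt L$, the weak cluster points of the path as $t\to0$ lie in $F$. On $F$ we have $\langle u,\cdot-\bar x\rangle\le0$, so $p_t\to\bar x$. A modulus of the path is obtained on $(0,1]$ by normalizing the function $t+\sup_{0<s\le1}\min\{1,t/s\}\|p_s-\bar x\|$. □

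## 2. Main results

For large $n$, let $m(n)$ be the largest $m$ such that $\alpha_m+\dots+\alpha_{n-1}\ge1$. This sum is at most $2$, and $m(n)\to\infty$. Given a modulus $\varphi$ of the path, and writing $m=m(n)$, put
$$v_n=\max_{m\le k\le n}(\alpha_k+\eta_k)+\sum_{k=m}^{n-1}|\alpha_{k+1}-\alpha_k|,\qquad\delta_n=\max_{m\le k\le n}\varphi(\alpha_k),\qquad\Lambda_n=\sum_{k=m}^{n-1}\Big|\log\frac{\alpha_{k+1}}{\alpha_k}\Big|.$$

**Theorem 2.1.** *Let $A$ be inverse $\kappa$-strongly monotone, $B$ maximal monotone, $T$ a $\lambda$-strict pseudocontraction and $f$ a $(1-\mu)$-contraction, with $F\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) under (1.2), and let $\varphi$ be a modulus of the path. Then there is a constant $K$ such that, for all large $n$,*
$$\|x_n-\bar x\|\le e^{-\mu}\|x_{m(n)}-\bar x\|+K\rho_n+\sum_{k=m(n)}^{n-1}e_k.\tag{2.1}$$
*Here one may take*

*(i) $\rho_n=\varphi(v_n)^{1/2}$, with no further assumption;*

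*(ii) $\rho_n=\delta_n+\delta_n^{2/3}\Lambda_n^{1/3}+\delta_n\Lambda_n$, if $\eta_n=O(\alpha_n)$;*

*(iii) $\rho_n=\min\{\delta_n^{2/3},\ \delta_n+\delta_n^{3/4}\Lambda_n^{1/4}\}$, if $\eta_n=O(\alpha_n)$ and $\{\alpha_n\}$ is eventually nonincreasing.*

*Consequently, $x_n\to\bar x$ whenever $\rho_n\to0$. Moreover, $\|x_n-\bar x\|=O(\sigma_n)$ for every positive sequence $\{\sigma_n\}$ such that*
$$\rho_n+\sum_{k=m(n)}^{n-1}e_k=O(\sigma_n)\quad\text{and}\quad\limsup_{n\to\infty}\frac{\sigma_{m(n)}}{\sigma_n}<e^\mu.$$

Under the hypotheses of [14, Theorem 2.1] we have $v_n\to0$, so (i) contains that theorem.

*Proof.* Translate so that $\bar x=0$. Since $y_n\in C$, we have $\|x_{n+1}-W_nz_n\|\le e_n$. Thus $\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|/\mu\}+e_n$, and $\{x_n\}$ is bounded. The two consequences now follow from (2.1), the first by taking upper limits and the second by strong induction on $n$.

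Fix a large $n$ and put $m=m(n)$. At time $n$, the exact iteration started from $x_m$ differs from $x_n$ by at most $\sum_{k=m}^{n-1}e_k$. It is also bounded independently of $m$. So we may assume that
$$x_{k+1}=W_k(x_k-\alpha_kGx_k),\qquad m\le k<n.$$
Put $M=\max_{m\le k\le n}\|x_k\|$. Consider a grid $0\le s_0<\dots<s_J\le1$ with $\alpha_m,\dots,\alpha_n\in[s_0,s_J]$, and put $\delta=\varphi(s_J)$. The constants below depend neither on $n$ nor on the grid. For $0\le s\le s_J$ we have
$$s\le\delta\le1,\qquad\|p_s\|+\|q_s\|\le K\delta.$$

*Step 1: comparison with one point of the path.* For $x\in C$ and $\alpha,s\in[0,s_J]$,
$$x-\alpha Gx-q_s=\big[x-p_s-\alpha(Gx-Gp_s)\big]+(s-\alpha)Gp_s.\tag{2.2}$$
The bracket has norm at most $(1-\mu\alpha)\|x-p_s\|$. It differs from $x-p_s$ by at most $2\delta\|x-p_s\|$. Also $\|Gp_s+u\|\le K\delta$. Hence
$$\|x-\alpha Gx-q_s\|^2\le(1-\mu\alpha)^2\|x-p_s\|^2+2(\alpha-s)\langle u,x-p_s\rangle+L(\alpha-s)^2+K|\alpha-s|\,\delta\|x-p_s\|.\tag{2.3}$$

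Let $U(s)=2\langle u,p_s\rangle+Ls$, so that $|U(s)|\le K\delta$. Apply (2.3) with $\alpha=s_j$, $x=p_{s_j}$ and $s=s_{j-1}$. Its left side is then $\|q_{s_j}-q_{s_{j-1}}\|^2$, which is at least $\|p_{s_j}-p_{s_{j-1}}\|^2$. Dividing by $s_j-s_{j-1}$, we find a constant $K_0$ such that
$$D_j:=U(s_j)-U(s_{j-1})+K_0\delta^2\ge0.$$
From the definition of $D_j$,
$$D_j\le K\delta,\qquad\sum_{j=1}^JD_j\le K\delta+KJ\delta^2.\tag{2.4}$$

By Lemma 1.2,
$$\|x_{k+1}-p_s\|\le\|x_k-\alpha_kGx_k-q_s\|+K\eta_k\delta\,1_{\{s>0\}},$$
and the first term on the right is at most $K(M+\delta)$. Squaring and using (2.3), we get
$$\begin{aligned}\|x_{k+1}-p_s\|^2\le{}&(1-\mu\alpha_k)^2\|x_k-p_s\|^2+2(\alpha_k-s)\langle u,x_k-p_s\rangle+L(\alpha_k-s)^2\\&+K\big(|\alpha_k-s|+\eta_k1_{\{s>0\}}\big)\delta(M+\delta).\end{aligned}\tag{2.5}$$

*Step 2: interpolation.* Let $w_0,\dots,w_J$ be the piecewise affine functions on the grid with $w_i(s_i)=1$ and $w_i(s_j)=0$ for $j\ne i$. For $0<\alpha\in[s_{j-1},s_j]$, put
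$$\theta(\alpha)=\frac{(s_j-\alpha)(\alpha-s_{j-1})}{s_j-s_{j-1}}.$$
Then
$$\theta(\alpha)\le\alpha\Big(1-\frac\alpha{s_j}\Big)\le\alpha\min\Big\{1,\log\frac{s_j}\alpha\Big\}.\tag{2.6}$$
We have $w_{j-1}(\alpha)(\alpha-s_{j-1})=\theta(\alpha)=-w_j(\alpha)(\alpha-s_j)$. It follows that $\sum_iw_i(\alpha)|\alpha-s_i|\le2\alpha$ and, for every $x$,
$$\sum_iw_i(\alpha)\big[2(\alpha-s_i)\langle u,x-p_{s_i}\rangle+L(\alpha-s_i)^2\big]=\theta(\alpha)\big(U(s_j)-U(s_{j-1})\big).$$
The term $\langle u,x\rangle$ has cancelled.

Each grid that we use will satisfy
$$\eta_k\sum_{i:\,s_i>0}w_i(\alpha_k)\le K\alpha_k,\qquad m\le k<n.\tag{2.7}$$
Put $Y(x,\alpha)=\sum_iw_i(\alpha)\|x-p_{s_i}\|^2$, and choose $j(k)$ with $\alpha_k\in[s_{j(k)-1},s_{j(k)}]$. Averaging (2.5) with the weights $w_i(\alpha_k)$ gives
$$Y(x_{k+1},\alpha_k)\le(1-\mu\alpha_k)^2Y(x_k,\alpha_k)+\theta(\alpha_k)D_{j(k)}+K\alpha_k\delta(M+\delta).\tag{2.8}$$
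If $\|x\|\le M$, then $\big|\|x-p_{s_i}\|^2-\|x\|^2\big|\le K\delta(M+\delta)$ for each $i$. Since the weights sum to one,
$$\big|Y(x,\alpha)-\|x\|^2\big|\le K\delta(M+\delta),\qquad|Y(x,\alpha')-Y(x,\alpha)|\le K\delta(M+\delta)\sum_i|w_i(\alpha')-w_i(\alpha)|.\tag{2.9}$$

Define
$$R=\sum_{k=m}^{n-1}\theta(\alpha_k)D_{j(k)},\qquad\Gamma=\sum_{k=m}^{n-1}\sum_i|w_i(\alpha_{k+1})-w_i(\alpha_k)|,\qquad S=\sqrt R+(1+\Gamma)\delta.$$
Iterating (2.8) with the help of (2.9), we obtain
$$\|x_l\|^2\le\|x_m\|^2\prod_{k=m}^{l-1}(1-\mu\alpha_k)^2+KS(M+S),\qquad m\le l\le n.$$
Taking the maximum over $l$ gives $M\le\|x_m\|+KS$. For $l=n$ we then get $\|x_n\|^2\le e^{-2\mu}\|x_m\|^2+KS(\|x_m\|+S)$, and therefore
$$\|x_n\|\le e^{-\mu}\|x_m\|+KS.$$
It remains to choose a grid for which $S\le K\rho_n$.

*Step 3: proof of (i).* If $v_n>1$, then $\rho_n=1$ and (2.1) follows from boundedness. Otherwise take the grid $\{0,v_n\}$, so that $\delta=\varphi(v_n)$. The left side of (2.7) is $\eta_k\alpha_k/v_n\le\alpha_k$. We have $\Gamma\le2$, and $R\le K\delta$ by (2.4) and (2.6). Thus $S\le K\sqrt\delta$.

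*Step 4: proof of (ii).* In this step and the next, (2.7) holds because $\eta_k=O(\alpha_k)$. We take $s_J=\max_{m\le k\le n}\alpha_k$, so that $\delta=\delta_n$, and we write $\Lambda=\Lambda_n$.

For $0<\tau\le1$, take $s_j=s_Je^{-(J-j)\tau}$ with $J$ large enough. By (2.4) and (2.6), $R\le K\tau\delta$. As a function of $\log\alpha$, the vector $(w_i(\alpha))_i$ is Lipschitz in the $\ell^1$ norm with constant $2/(1-e^{-\tau})\le4/\tau$. Hence $\Gamma\le4\Lambda/\tau$ and
$$S\le K\big(\sqrt{\tau\delta}+\delta+\delta\Lambda/\tau\big).$$
The choice $\tau=\min\{1,\delta^{1/3}\max\{\Lambda,\delta\}^{2/3}\}$ proves (ii).

*Step 5: proof of (iii).* The case $\Lambda=0$ is covered by (ii). Let $\Lambda>0$ and fix an integer $N\ge1$. Put $k_0=m$. Given $k_i<n$, let $k_{i+1}$ be the first index $k$ with $k_i<k<n$ for which
$$\alpha_{k_i+1}+\dots+\alpha_k>2/N\quad\text{or}\quad\log(\alpha_{k_i}/\alpha_k)>\Lambda/N.$$
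If there is none, put $k_{i+1}=n$. Each of the two alternatives occurs at most $N$ times. The distinct values $\alpha_{k_i}$ therefore form a grid with $J\le2N+1$. Since $\{\alpha_k\}$ is monotone and each $w_i$ has total variation at most $2$, we have $\Gamma\le KN$.

The function $\theta$ vanishes at the grid points. By monotonicity, the indices $k$ with $s_{j-1}<\alpha_k<s_j$ lie in a single range $k_i<k<k_{i+1}$, where $\alpha_{k_i}=s_j$. By (2.6), the sum of $\theta(\alpha_k)$ over these indices is at most $(2/N)\min\{1,\Lambda/N\}$. Since $D_j\ge0$, the second bound in (2.4) gives
$$R\le K\delta\min\{1/N,\Lambda/N^2\}+K\delta^2.$$
Consequently
$$S\le K\Big(\min\big\{\sqrt{\delta/N},\ \sqrt{\delta\Lambda}/N\big\}+N\delta\Big).$$
The choices $N=\lceil\delta^{-1/3}\rceil$ and $N=\lceil(\Lambda/\delta)^{1/4}\rceil$ give the two bounds in (iii). □

The losses in Theorem 2.1 already occur for a single resolvent.

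**Theorem 2.2.** *Let $C=H=\ell^2$, $A=0$, $T=I$, $r_n=1$, $\beta_n=1/2$ and $e_n=0$. Let $\varphi$ be any modulus. In each of the following cases there are a constant mapping $f$ and a maximal monotone operator $B$, with $F\neq\emptyset$, such that $\varphi$ is a modulus of the path and*
$$\limsup_{n\to\infty}\frac{\|x_n-\bar x\|}{\sigma_n}>0\quad\text{for every }x_0.$$

*(a) The weights are $\alpha_n=an^{-b}$ for large $n$, where $a>0$, $0<b\le1$ and $\liminf_nn^{1-b}\varphi(\alpha_n)=0$ (which is automatic for $b=1$). Here*
$$\sigma_n=\varphi(\alpha_n)+\varphi(\alpha_n)^{3/4}n^{(b-1)/4}.$$

*(b) A number $\nu\in[0,1/2]$ is given, and the weights are suitably chosen, with bounded variation, $3\le n\alpha_n\le10$ for large $n$, and $\Lambda_n=O(\varphi(1/n)^{-\nu})$. Here*
$$\sigma_n=\varphi(1/n)^{(2-\nu)/3}.$$

All these examples satisfy the hypotheses of [14]. In (a), the sequence $\rho_n$ of (iii) is $O(\sigma_n)$. In (b), the same is true for (ii). It is true for (i) if we take $\nu=1/2$ and $\varphi(t)=1/\log(e/t)$ on $(0,1]$, since then $v_n=O(n^{-1}\sqrt{\log n})$. Thus none of the exponents $1/2$, $2/3$, $3/4$ can be increased. The case $\nu=0$ also shows that (iii) fails without monotonicity.

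*Proof.* *Step 1: the stages.* We use a sequence of stages $j=1,2,\dots$, and usually omit the index $j$. A stage has a time range $m\le n\le m+N$ with $N\le m$, positive numbers $t,\Lambda,P$, a compact interval $\mathcal I$, and a smooth function $\chi:\mathbb R\to\mathbb C$ vanishing outside $\mathcal I$. Put
$$\delta=\varphi(t),\qquad Z=\delta P,\qquad\vartheta=P/N,\qquad\ell=t\Lambda/P.$$
Let $0<\varepsilon\le1/64$. We arrange that $t\to0$ and $P\to\infty$ along the stages, and that the following hold with $K$ independent of $j$ and $\varepsilon$.

- **(P1)** $\mathcal I\subset[t/2,2t]$ and $K^{-1}\le tN\le K$. The weights $\alpha_m,\dots,\alpha_{m+N-1}$ lie in $\mathcal I$, and consecutive ones differ by at most $K\ell\vartheta$.
- **(P2)** $|\chi|\le K$, $|\chi'|\le K/\ell$ and $|\chi''|\le K/\ell^2$.
- **(P3)** The numbers $\operatorname{Re}(e^{in\vartheta}\chi(\alpha_n))$, $m\le n<m+N$, are nonnegative and have sum at least $N/4$.
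- **(P4)** $1\le P^2\le N$, $Z\le1$, $Z^2t(|\mathcal I|+\ell)/\ell^2\le K\delta$ and $\delta P^3\le\varepsilon^3\Lambda$.

In case (a), choose the integers $m$ along a sequence on which $m^{1-b}\varphi(\alpha_m)\to0$, and put
$$t=\alpha_m,\quad N=\lfloor m^b\rfloor,\quad\Lambda=m^{b-1},\quad P=(\Lambda/\delta)^{1/4},\quad\mathcal I=[\alpha_{m+N},\alpha_m].$$
Fix a smooth $\chi_0\ge0$ supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. With $y(s)=(a/s)^{1/b}$, define on $\mathcal I$
$$\chi(s)=\chi_0\Big(\frac{y(s)-m}N\Big)e^{-i\vartheta y(s)}.$$
On $\mathcal I$ we have $|y'|\le Km/t$ and $|y''|\le Km/t^2$. Moreover, $\ell\vartheta$ is comparable to $t/m$, and $\ell\le t$. This gives (P1) and (P2) for large $m$. Since $y(\alpha_n)=n$, (P3) holds. Property (P4) follows for large $m$ because $|\mathcal I|$ is comparable to $t\Lambda$, $\delta P^4=\Lambda\le1$ and $\delta\ge t$.

In case (b), begin with $\alpha_n=4\cdot2^{-k}$ for $2^k\le n<2^{k+1}$, $k\ge3$, and $\alpha_n=1/2$ for $n<8$. Each stage uses one of these dyadic blocks, with
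$$m=N=2^k,\quad t=4/N,\quad\Lambda=\varepsilon^2\delta^{-\nu},\quad P=\varepsilon(\Lambda/\delta)^{1/3}.$$
Then $\ell=t\varepsilon^{1/3}\delta^{(1-2\nu)/3}\le t/4$ and $P^2\le1/\delta\le N$. On this block, replace the weights by
$$\alpha_n=t+\ell\cos n\vartheta.$$
Put $\mathcal I=[t-2\ell,t+2\ell]$ and $\chi(s)=\chi_1((s-t)/\ell)$. Here $\chi_1$ is a fixed smooth function supported in $[-2,2]$ with $\chi_1(y)=y$ on $[-1,1]$. Properties (P1), (P2) and (P4) follow directly; note that $Z^2t/\ell=\varepsilon^3\delta$. For (P3), we have
$$\sum_{n=m}^{m+N-1}\cos^2n\vartheta\ge\frac N2-\frac1{2\sin\vartheta}\ge\frac N4$$
when $P$ is large. The variation of $\log\alpha_n$ over the block is at most $K(1+\Lambda)$. The variation of $\alpha_n$ over it is at most $Kt\delta^{-\nu}\le K\sqrt t$. Hence the weights have the properties stated in (b).

In both cases, choose the stages so far apart that $t_{j+1}<t_j/8$ and $\delta_{j+1}\le\delta_j/2$, with $t_1$ small. The intervals $\mathcal I_j$ are then disjoint.

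*Step 2: the operator.* Identify $H$ with the real Hilbert space $\mathbb R\times\ell^2(\mathbb C)$. Let $d_j$ be the unit vectors of $\ell^2(\mathbb C)$, and let $f\equiv u=(1,0)$. Put
$$c(s)=\sum_jZ_jt_j\chi_j(s)d_j.$$
Define $\Psi\in C^1[0,1]$ by integrating twice from $0$ the function that equals $K_1Z_j^2t_j/\ell_j^2$ on each $\mathcal I_j$ and vanishes elsewhere. The constant $K_1$ is chosen below. By (P4),
$$0\le\Psi'(s)\le K\sum_{t_j\le2s}\delta_j\le K\varphi(s).$$
With $\omega_j=\tan\vartheta_j$, set
$$g(h,\xi)=\sup_{0\le s\le1}\big\{sh+\langle c(s),\xi\rangle-\Psi(s)\big\},\qquad B(h,\xi)=\partial g(h,\xi)+\big(0,(i\omega_j\xi_j)_j\big).$$
The function $g$ is convex and Lipschitz, and the second term of $B$ is a bounded skew linear operator. So $B$ is maximal monotone.

Let $\xi=\zeta d_j$ with $|\zeta|\le K_2Z_j$. By (P2), the function $s\mapsto\langle c(s),\xi\rangle-\Psi(s)$ is concave if $K_1$ is large enough in terms of $K_2$. Every critical point of the expression defining $g$ is then a maximizer. Thus, for $0\le s\le1$,
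$$h=\Psi'(s)-\langle c'(s),\xi\rangle\quad\Longrightarrow\quad\big(s,\,c(s)+i\omega_j\xi\big)\in B(h,\xi).\tag{2.10}$$
Here $\langle c'(s),\xi\rangle$ stands for $Z_jt_j\operatorname{Re}(\chi_j'(s)\bar\zeta)$, whose absolute value is at most $KZ_j^2t_j/\ell_j\le K\delta_j$. The bounds on $|\zeta|/Z_j$ found below do not involve $K_1$. We may therefore fix $K_2$ first and $K_1$ afterwards. Taking $s=0$ and $\xi=0$ shows that $0\in F$.

*Step 3: the path.* In this setting $p_s=J^B_{1/s}u$. If $s\in\mathcal I_j$, put $\xi=-c(s)/(s+i\omega_j)$, so that
$$\|\xi\|\le KZt/\vartheta\le K\delta\le KZ.$$
If $s$ lies in no $\mathcal I_j$, put $\xi=0$. In either case define $h$ by (2.10). Then $(s,-s\xi)\in B(h,\xi)$, that is, $(h,\xi)=J^B_{1/s}(1+h,0)$. Hence
$$\|p_s-(h,\xi)\|\le|h|\le K\varphi(s).\tag{2.11}$$
It follows that $\|p_s\|\le K\varphi(s)$. In particular $\bar x=0$.

*Step 4: the iterates.* Fix a stage. Put $\zeta_m=0$ and, for $m\le n<m+N$,
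$$(1+i\omega)\zeta_{n+1}=(1-\alpha_n)\zeta_n-Zt\chi(\alpha_n),\qquad h_{n+1}=\Psi'(\alpha_n)-Zt\operatorname{Re}\big(\chi'(\alpha_n)\bar\zeta_{n+1}\big).$$
Let $h_m=h_{m+1}$ and $\hat x_n=(h_n,\zeta_nd_j)$. From (P1), (P2) and (P4),
$$|\zeta_n|\le KZ,\qquad|\zeta_{n+1}-\zeta_n|\le KZ\vartheta,\qquad|h_n|\le K\delta,\qquad|h_{n+1}-h_n|\le KZ^2t\vartheta/\ell.$$
By (2.10), $\hat x_{n+1}=J_1^B\big(h_{n+1}+\alpha_n,(1-\alpha_n)\zeta_nd_j\big)$. Since $x_{n+1}=J_1^B((1-\alpha_n)x_n+\alpha_nu)$,
$$\|x_{n+1}-\hat x_{n+1}\|\le(1-\alpha_n)\|x_n-\hat x_n\|+|h_{n+1}-h_n|+\alpha_n|h_n|.\tag{2.12}$$
We have $NZ^2t\vartheta/\ell=Z\delta P^3/\Lambda\le\varepsilon^3Z$. Summing (2.12) therefore gives
$$\|x_{m+N}-\hat x_{m+N}\|\le\|x_m\|+K\delta+K\varepsilon^3Z.$$

On the other hand, $(1+i\omega)^{-1}=e^{-i\vartheta}\cos\vartheta$. So the numbers $\gamma_n=-\operatorname{Re}(e^{in\vartheta}\zeta_n)$ satisfy
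$$\gamma_{n+1}=\cos\vartheta\,\big[(1-\alpha_n)\gamma_n+Zt\operatorname{Re}(e^{in\vartheta}\chi(\alpha_n))\big].$$
Since $N\vartheta^2\le1$ and $tN\le K$, the product of the factors $(1-\alpha_n)\cos\vartheta$ over the stage is at least $1/K$. By (P3), $|\zeta_{m+N}|\ge\gamma_{m+N}\ge Z/K$. Therefore
$$\|x_m\|+\|x_{m+N}\|\ge Z/K-K\delta-K\varepsilon^3Z.$$
Fix $\varepsilon$ small. As $\delta/Z=1/P\to0$, the right side is at least $Z/(2K)$ at all late stages. In both cases $\sigma_m$ and $\sigma_{m+N}$ are comparable to $Z$, which proves the theorem. □

The next result shows that the path is the right quantity to use: the iterates cannot converge quickly unless the path does.

**Theorem 2.3.** *In the setting of Theorem 2.1, let $\alpha_n=a/n$ for large $n$ and $\eta_n=o(1/n)$. Let $\psi$ be a modulus such that $e_n=O(\psi(1/n)/n)$ and $\|x_n-\bar x\|=O(\psi(1/n))$. Then*
$$\|p_t-\bar x\|=O(\psi(t)^{2/3}).$$
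*For every $a>1$ and every modulus $\psi$, there is a problem in $\ell^2$ satisfying these assumptions, with $\eta_n=e_n=0$, for which $\limsup_{t\to0}\|p_t-\bar x\|/\psi(t)^{2/3}>0$.*

*Proof.* Again let $\bar x=0$. For small $t$, write $p=p_t$, $\delta=\psi(t)$ and $\tau=\delta^{1/3}$. We may assume that $\|p\|\ge\delta^{2/3}$. Let $n$ be the largest index with $\alpha_n\ge t$, and put $m=n-\lceil\tau n\rceil$. Then $n-m$ is comparable to $\tau/t$, and for $m\le k\le n$,
$$\|x_k\|\le K\delta,\qquad0\le\alpha_k-t\le K\tau t,\qquad\|p\|/2\le\|x_k-p\|\le2\|p\|.$$
By (1.3) and $t\le\delta$, we have $\langle Gp,\,p-x_k+\alpha_k(Gx_k-Gp)\rangle\le K\delta$. So (2.2) gives
$$\|z_k-q_t\|^2\le(1-\mu t)\|x_k-p\|^2+K\tau t\delta.$$
Also $\|x_{k+1}-p\|\le\|z_k-q_t\|+K\eta_k\|q_t\|+e_k$. The first term on the right is at most $K\|p\|$, and the other two are $o(t)\|p\|$ as $t\to0$. Hence, for small $t$,
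$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\frac{\mu t}8\|p\|^2+K\tau t\delta.$$
Sum over $m\le k<n$ and use $\|x_m-p\|^2-\|x_n-p\|^2\le K\delta\|p\|$. We get $\tau\|p\|^2\le K\delta\|p\|+K\tau^2\delta$, and so $\|p\|\le K\delta^{2/3}$.

For the example, use the data and the operator of Theorem 2.2 with all $\omega_j=0$ and with
$$\delta=\psi(t),\quad Z=\delta^{2/3},\quad\ell=t\delta^{1/3},\quad\mathcal I=[t-\ell,t+\ell],\quad\chi(s)=\chi_2((s-t)/\ell).$$
Here $\chi_2$ is a fixed smooth function supported in $[-1,1]$ with $\chi_2(0)=1$, and the $t_j$ are spaced as before. Property (P2) holds, and $Z^2t(|\mathcal I|+\ell)/\ell^2=3\delta$. So (2.10) and (2.11) remain valid with $\psi$ in place of $\varphi$. At $s=t_j$ we have $\xi=-Z_jd_j$, and thus
$$\|p_{t_j}\|\ge\delta_j^{2/3}-K\delta_j.$$

Now let $m$ be any large integer. The weights $\alpha_n$, $m\le n\le2m$, meet at most one $\mathcal I_j$. Define $\hat x_n$ on this range as in Step 4 above, with $\zeta_n=0$ if no interval is met.

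At most $K\delta^{1/3}/t$ of the weights lie in $\mathcal I$, so $\sum_nZt|\chi(\alpha_n)|\le K\delta$. Hence the supremum and the total variation of $\{\zeta_n\}$ on this range are at most $K\psi(1/m)$. The same holds for $\{h_n\}$. Indeed, $\Psi'(\alpha_n)$ is monotone, while $Zt\chi'(\alpha_n)$ has supremum and total variation at most $KZt/\ell\le K$. By (2.12),
$$\|x_n\|\le(m/n)^a\|x_m\|+K\psi(1/m),\qquad m\le n\le2m.$$
Since $a>1$ and $\psi(1/m)\le2\psi(1/(2m))$, induction over dyadic $m$ gives $\|x_n\|=O(\psi(1/n))$. In particular $\bar x=0$ by Theorem 2.1, and the proof is complete. □

We now record some consequences, beginning with power weights.

**Corollary 2.4.** *In the setting of Theorem 2.1, let $\alpha_n=an^{-b}$ for large $n$, where $a>0$ and $0<b\le1$, and let $\eta_n=O(\alpha_n)$. Suppose that $\|p_t-\bar x\|=O(t^\gamma)$ with $0<\gamma\le1$, and put*
$$\varsigma=\min\Big\{b\gamma,\ \frac{3b\gamma+1-b}4\Big\}.$$
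*Assume that $e_n=O(n^{-b-\varsigma})$, and that $a\mu>3\gamma/4$ if $b=1$. Then $\|x_n-\bar x\|=O(n^{-\varsigma})$. For $b>1/(1+\gamma)$, this exponent is best possible and exceeds the tracking exponent $1-b$.*

*Proof.* We have $n-m(n)=O(n^b)$. The ratio $m(n)/n$ tends to $1$ if $b<1$ and to $e^{-1/a}$ if $b=1$. Thus $\delta_n=O(n^{-b\gamma})$ and $\Lambda_n=O(n^{b-1})$. Apply Theorem 2.1(iii) with $\sigma_n=n^{-\varsigma}$. Optimality is Theorem 2.2(a). □

**Corollary 2.5.** *In the setting of Theorem 2.1, let $\alpha_n=a/n$ for large $n$, $\eta_n=o(1/n)$ and $e_n=0$. Then $\|x_n-\bar x\|=O(n^{-\varsigma})$ for some $\varsigma>0$ if and only if $\|p_t-\bar x\|=O(t^\gamma)$ for some $\gamma>0$.*

*Proof.* Use Theorem 2.3 in one direction. In the other, use Corollary 2.4, decreasing $\gamma$ if necessary. □

**Corollary 2.6.** *Let $T:C\to C$ be nonexpansive with a fixed point, let $w,z_1\in C$, and put $\bar x=Proj_{Fix(T)}w$. Define*
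$$q_t=tw+(1-t)Tq_t,\qquad z_n=\frac1nw+\Big(1-\frac1n\Big)Tz_{n-1}\quad(n\ge2).$$
*If $\|q_t-\bar x\|=O(\varphi(t))$ for a modulus $\varphi$, then $\|z_n-\bar x\|=O(\varphi(1/n)^{3/4})$. For every $\varphi$, there is such an example, with $T$ firmly nonexpansive on $\ell^2$, in which the last $O$ cannot be replaced by $o$.*

*Proof.* Take $A=B=0$, $r_n=1$, $\lambda=\beta_n=0$, $f\equiv w$ and $x_n=Tz_{n-1}$, with the iteration starting at $n=2$. Then $\mu=1$, $\|q_t-p_t\|=O(t)$ and $\|z_n-x_n\|=O(1/n)$. For $\sigma_n=\varphi(1/n)^{3/4}$ we have $\limsup_n\sigma_{m(n)}/\sigma_n\le e^{3/4}<e$, so Theorem 2.1(iii) applies. For the last assertion, let $T$ be the resolvent $J_1^B$ from Theorem 2.2(a) with $a=b=1$. □

Finally, let $B$ be the subdifferential of the indicator function of $C$. Then $J_s^B=Proj_C$, and $(A+B)^{-1}(0)$ is the solution set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
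This gives the following sharpening of [14, Corollary 2.4].

**Corollary 2.7.** *Let $A$, $T$ and $f$ be as in Theorem 2.1, with $F=VI(C,A)\cap Fix(T)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) with $Q_s=Proj_C(I-sA)$, under (1.2). Then (2.1) holds with $\rho_n$ as in (i). It also holds with $\rho_n$ as in (ii) or (iii) under the assumptions stated there.*
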